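# Sharp noise thresholds for the concave approach to errors-in-variables sparse linear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significant parameters of a linear system can be selected from perturbed input and output data by minimizing a log functional. Fosson, Cerone, Regruto and Abdalla gave sufficient coherence conditions for this approach to succeed. In this work, we determine how much noise it tolerates. For any regression matrix, we show that a suitably tuned log functional is variable selection consistent up to the exact noise level beyond which the data can be ambiguous. We then evaluate this level for stable systems with white Gaussian input. With $k$ non-zero parameters out of $n$, and any number $m>k$ of measurements, it is of order $n^{-k/(m-k)}\sqrt{\log(2+m/\log n)}$, with constants independent of $m$ and $n$. In particular, $k+1$ measurements suffice at a positive noise level. The result covers almost every sparse system, including overparameterized models whose regression matrix is never a restricted isometry.

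*Keywords:* Errors-in-variables identification, variable selection, non-convex optimization, bounded noise, sample complexity.

## 1. INTRODUCTION

A linear system with long, unknown delays has many candidate parameters, few of which are non-zero. Finding them is the problem of *variable selection*. Compressed sensing suggests that a short observation window is enough, see Tóth et al. (2011); Foucart and Rauhut (2013).

In the errors-in-variables (EIV) setting, the regressors are perturbed as well as the output. For bounded errors, the parameters compatible with the data are described in Cerone (1993). The minimization of the $\ell_1$-norm under such constraints is analyzed in Rosenbaum and Tsybakov (2010); Fosson et al. (2020). Fosson et al. (2021) use instead the log functional of Candès et al. (2008). Their simulations favor the concave method, but their main result requires the coherence conditions of the $\ell_1$ theory and a stricter noise bound.

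Other available results do not explain this advantage. Concave penalties are known to need weaker null space or sparse eigenvalue conditions than the $\ell_1$-norm, see Zhang and Zhang (2012); Tran and Webster (2017), but with exactly known regressors. For random convolutions and autoregressions, the guarantees of Krahmer et al. (2014); Kazemipour et al. (2017); Mendelson et al. (2018) need at least order $k\log(n/k)$ measurements. They also rely on the identifiability of all $k$-sparse vectors, which fails for an input-output model whose two orders are overestimated. Trade-offs between measurements and signal-to-noise ratio, similar in form to ours, are known for independent Gaussian regressors with Gaussian output noise, see Wang et al. (2010); Rahnama Rad (2011).

Our aim is to replace sufficient conditions by thresholds. The contributions are the following.

1. We identify the critical noise level of an arbitrary EIV regression and prove that the log approach attains it (Proposition 1). Neither incoherence nor knowledge of the signs is needed.
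2. As our main result, we give matching upper and lower bounds on this level for data from one trajectory, for all $m>k$ (Proposition 2). At small noise level $\Delta$, the required number of measurements is
$$k+\frac{k\log n}{\log(1/\Delta)+O(1)}.$$
3. We show that the identifiability hypothesis behind these bounds is necessary, and that it holds for almost every system, uniformly in the model orders (Proposition 3).

Section 2 formulates the problem, and Section 3 contains the results and proofs. Section 4 discusses computation and two examples in which the $\ell_1$ approach fails. Section 5 concludes.

## 2. PROBLEM STATEMENT

We study the system
$$y_t=\sum_{p=1}^{n_a}a_py_{t-p}+\sum_{q=1}^{n_b}b_qu_{t-q}\tag{1}$$
on the window $t=1,\dots,m$. The finite impulse response (FIR) case $n_a=0$ is allowed. Let $n=n_a+n_b$, and let $z\in\mathbb R^n$ collect the true parameters. Then $y=Az$, where $y=(y_1,\dots,y_m)^T$ and row $t$ of $A$ is
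$$(y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_b}).$$
We count each row as one measurement. Let $S$ be the support of $z$, and set
$$k=|S|\ge1,\qquad c=\min_{i\in S}|z_i|,\qquad d=\max_{i\in S}|z_i|.$$

Inputs and outputs are recorded with errors of magnitude at most $\Delta$. Hence the data $(\overline y,\overline A)$ satisfy
$$|\overline y_t-y_t|\le\Delta,\qquad|\overline A_{ti}-A_{ti}|\le\Delta\quad\text{for all }t,i.\tag{2}$$
We call *admissible* any pair that satisfies (2). The errors may depend on the signals in any way.

Prior information is described by a set $\Theta\ni z$. It is a product of closed intervals, each containing $[0,d]$ or $[-d,0]$. Thus $\Theta$ may be $\mathbb R^n$ (unknown signs), an orthant, or a box.

**Problem $\mathcal P_{\log}$:**
$$\min_{\theta\in\Theta}F(\theta):=\sum_{i=1}^n\log\Big(1+\frac{|\theta_i|}{\epsilon}\Big)\quad\text{s.t.}\quad\|\overline y-\overline A\theta\|_\infty\le\Delta(1+\|\theta\|_1).\tag{3}$$

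Here $\epsilon>0$ is a design parameter. For $\Theta=\mathbb R^n_+$, this is the problem of Fosson et al. (2021), up to an additive constant in the cost. Problem $\mathcal P_1$ has the cost $\|\theta\|_1$ instead. Both have solutions, since $z$ is feasible, the feasible set is closed, and the costs are coercive.

Fix a threshold $\tau\in(0,c)$. A vector $\theta$ *selects* $S$ if $\{i:|\theta_i|>\tau\}=S$. A problem is *variable selection consistent* (VSC) if, for all admissible data, all its solutions select $S$.

## 3. ANALYSIS

Our benchmark is (Fosson et al., 2021, Proposition 1), which considers candidates $\theta\in[0,d]^n$. Let $A_i$ denote the columns of $A$, understood to have unit norm. That result gives consistency if, for some $\nu\in(0,1)$ and $\psi\in(1,2)$,
$$\mathcal C_{\log}:\begin{cases}\sum_{l\in S}|A_i^TA_l|\le(1-\nu)/\psi&\text{for }i\notin S,\\ \sum_{l\in S\setminus\{j\}}|A_j^TA_l|\le1-(1+\nu)/\psi&\text{for }j\in S,\\ \tau\nu>\phi k\psi+G.\end{cases}$$
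Here $\phi=\sqrt m\,\Delta(2+kd+\|\theta\|_0d)$, and $G\to kd-\|z\|_1$ as $\epsilon\to0$.

### 3.1 The critical noise level

We measure how well the data can be fitted by a sparse model that misses a significant parameter. For $\tau\in[0,c)$, let
$$\mathcal W_\tau=\{\theta\in\Theta:\ \|\theta\|_0\le k,\ |\theta_i|\le\tau\text{ for some }i\in S\},$$
$$\Delta_\tau=\frac12\inf_{\theta\in\mathcal W_\tau}\frac{\|y-A\theta\|_\infty}{1+\|\theta\|_1}.\tag{4}$$
The set $\mathcal W_0$ consists of the $k$-sparse vectors of $\Theta$ with support different from $S$. Let $M=\max_{t,i}|A_{ti}|$.

It is known that the log functional can reproduce $\ell_0$ minimization for small $\epsilon$, see Rinaldi et al. (2010). We need a quantitative form of this idea. Let $s(\theta)$ be the $\ell_1$-norm of $\theta$ after deleting $k$ entries of largest magnitude. Then
$$F(\theta)\ge(k+1)\log\Big(1+\frac{x_0}{\epsilon}\Big),\qquad x_0=\frac{s(\theta)}{k+1}.\tag{5}$$
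Indeed, suppose that the $k$ largest magnitudes are at least $x_0$. The other entries contribute at least $\log(1+s(\theta)/\epsilon)$, and (5) follows. Otherwise, all the other magnitudes are below $x_0$. We then sum over them the concavity bound $\log(1+x/\epsilon)\ge(x/x_0)\log(1+x_0/\epsilon)$.

**Proposition 1.** *Let $A$ be any matrix and $y=Az$.*

*(a) Let $\tau\in(0,c)$ and $\Delta<\Delta_\tau$. Then $\mathcal P_{\log}$ is VSC whenever*
$$\epsilon(d+\epsilon)^k\le\Big(\frac{\rho}{k+1}\Big)^{k+1},\qquad\rho=\min\Big\{\tau,\frac{2(\Delta_\tau-\Delta)}{M+2\Delta}\Big\}.\tag{6}$$

*(b) We have $\Delta_0-\tau(\Delta_0+M/2)\le\Delta_\tau\le\Delta_0$. Hence every $\Delta<\Delta_0$ is covered by (a) for small $\tau$.*

*(c) If $\Delta>\Delta_0$, some admissible data are also admissible for an exact regression $y'=A'\theta$ with $\theta\in\mathcal W_0$. No method can return the correct support for both regressions.*

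**Proof.** (a) Let $\theta$ solve (3). Since $F(\theta)\le F(z)\le k\log(1+d/\epsilon)$, inequality (5) gives $(x_0+\epsilon)^{k+1}\le\epsilon(d+\epsilon)^k$. By (6), $s(\theta)<\rho$.

Feasibility and (2) give $\|y-A\theta\|_\infty\le2\Delta(1+\|\theta\|_1)$. Let $\theta'\in\Theta$ retain $k$ entries of $\theta$ of largest magnitude. Then
$$\|y-A\theta'\|_\infty\le2\Delta(1+\|\theta'\|_1)+(M+2\Delta)s(\theta)<2\Delta_\tau(1+\|\theta'\|_1).$$
Thus $\theta'\notin\mathcal W_\tau$, so its support is $S$ and $|\theta_i|>\tau$ on $S$. Outside $S$, we have $|\theta_i|\le s(\theta)<\tau$.

(b) The upper bound follows from $\mathcal W_0\subseteq\mathcal W_\tau$. Any $\theta\in\mathcal W_\tau$ is moved into $\mathcal W_0$ by zeroing one entry of magnitude at most $\tau$. Therefore
$$\|y-A\theta\|_\infty\ge2\Delta_0(1+\|\theta\|_1-\tau)-M\tau,$$
which gives the lower bound.

(c) We use the rank-one perturbation of Oettli and Prager (1964). Choose $\theta\in\mathcal W_0$ such that
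$$g=\frac{y-A\theta}{2(1+\|\theta\|_1)}$$
satisfies $\|g\|_\infty\le\Delta$. Let $y'=y-2g$ and $A'=A+2g\operatorname{sign}(\theta)^T$. Then $y'=A'\theta$, and the midpoint of $(y,A)$ and $(y',A')$ is admissible for both. ∎

***Remark 1.*** In the small-$\epsilon$ regime, Proposition 1 contains the benchmark. Assume $\mathcal C_{\log}$ with $G=kd-\|z\|_1$, $\Theta=[0,d]^n$ and $\tau\le c/2$. Let $\theta=z+w\in\Theta$ be $k$-sparse, with $\|Aw\|_\infty\le2\Delta(1+\|\theta\|_1)$. Then $|A_j^TAw|\le\phi$, so
$$|w_j|\le\phi+\sum_{l\ne j}|A_j^TA_l||w_l|.$$
Summing over $j\in S$ and using $\|w_{S^c}\|_1-\|w_S\|_1\le\|\theta\|_1-\|z\|_1\le G$, we get
$$\nu\|w\|_1\le\phi k\psi+G<\nu\tau.$$
Hence $\theta\notin\mathcal W_\tau$. Since $\mathcal W_\tau$ is compact here, $\Delta<\Delta_\tau$.

### 3.2 Noise versus number of measurements

We now evaluate (4) for system (1). To a parameter vector $\theta$ with entries $a'_p,b'_q$, we associate the polynomials
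$$P_\theta(x)=1-\sum_pa'_px^p,\qquad Q_\theta(x)=\sum_qb'_qx^q,\qquad H_\theta=P_\theta Q_z-Q_\theta P_z.$$
Thus $H_\theta=0$ exactly when $\theta$ and $z$ have the same transfer function.

From now on, the inputs $(u_t)_{t\in\mathbb Z}$ are independent $\mathcal N(0,1)$ variables. The system is stable, i.e., $P_z(x)\ne0$ for $|x|\le1$, and $(y_t)$ is its stationary response. The residual $y-A\theta$ is then a window of the response of the filter $H_\theta/P_z$ to $u$. We define the *margin*
$$\gamma=\inf_{\theta\in\mathcal W_\tau}\frac{\|H_\theta\|_\infty}{1+\|\theta\|_1},$$
where $\|H\|_\infty$ is the largest magnitude of a coefficient of $H$. The margin does not depend on $m$ or on the data.

If $\gamma=0$, the normalized residuals tend to zero in mean square along a sequence in $\mathcal W_\tau$. Then $\Delta_\tau=0$ almost surely for every $m$. A positive margin is therefore necessary for $\Delta_\tau>0$. Let
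$$\Lambda=n^{-k/(m-k)}\sqrt{\log\Big(2+\frac m{\log n}\Big)}.\tag{7}$$

**Proposition 2.** *Let $m>k$, $n\ge2$, $\tau\in(0,c)$ and $\delta\in(0,1)$. Assume $\gamma\ge\gamma_0>0$ and $\max\{1,\mathbb Ey_t^2\}\le\sigma^2$. There are $\kappa_1,\kappa_2,\kappa_3>0$, depending only on $k,d,\tau,\gamma_0,\sigma,\delta$, with the following properties.*

*(a) With probability at least $1-\delta$, we have $\Delta_\tau\ge2\kappa_1\Lambda$, and $\mathcal P_{\log}$ is VSC for all*
$$\Delta\le\kappa_1\Lambda,\qquad\epsilon\le\kappa_3\Big(\frac{\Lambda}{\sqrt{\log(mn)}}\Big)^{k+1}.\tag{8}$$

*(b) Let $n_b\ge n/2$. With probability at least $1-\delta$, there is $\beta\in\mathcal W_0$, having only input coefficients, such that*
$$\|\beta\|_\infty\le\tau/2,\qquad\|y-A\beta\|_\infty\le\kappa_2\Lambda.\tag{9}$$
*On this event, $\Delta_0\le\kappa_2\Lambda/2$, and for $\Delta\ge\kappa_2\Lambda$ no value of $\epsilon$ makes $\mathcal P_{\log}$ VSC.*

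The proof uses three published facts. The Mahler measure of a polynomial $f$ is
$$\mathfrak m(f)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|f(e^{i\omega})|\,d\omega\Big).$$

- **(F1)** If $f$ has at most $r$ non-zero coefficients, then $\mathfrak m(f)\ge2^{-r}\|f\|_\infty$, whatever its degree (Dobrowolski and Smyth, 2017).
- **(F2)** The response of $f/P_z$ to $u$ has, given its own past, conditional standard deviation $\mathfrak m(f)/\mathfrak m(P_z)$. This is the Kolmogorov–Szegő formula (Brockwell and Davis, 1991, Section 5.8). Stability and Jensen's formula give $\mathfrak m(P_z)=1$.
- **(F3)** For a centered Gaussian vector $(X_1,\dots,X_m,Y)$, the events $\{\max_t|X_t|\le x\}$ and $\{|Y|>x'\}$ are non-positively correlated (Šidák, 1967).

**Proof of Proposition 2.** All constants below depend only on the six quantities in the statement, and $K_1,K_2,\dots\ge1$. We write $\lambda=m/\log n$, $Z\sim\mathcal N(0,1)$ and $p(x)=\mathbb P(|Z|\le x)$. We often use
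$$p(x)\le x,\qquad m\le(k+1)(m-k),\qquad e^{-k(k+1)/\lambda}\le n^{-k/(m-k)}\le e^{-k/\lambda}.\tag{10}$$

*Step 1: one wrong model.* Let $\theta\in\mathcal W_\tau$ and $X=(y-A\theta)/(1+\|\theta\|_1)$. The polynomial $H_\theta$ has at most $(k+1)^2$ terms. By (F1) and (F2), the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$ is Gaussian with standard deviation at least
$$\mu:=2^{-(k+1)^2}\gamma_0.$$
The Gaussian probability of an interval of given length is largest when it is centered at the mean. Successive conditioning yields, for $D>0$,
$$\mathbb P(\|X\|_\infty\le D)\le p(D/\mu)^m.\tag{11}$$

*Step 2: all wrong models.* For a set $T$ of $k$ indices, let $B_T=(y,A_T)$, and let $M_T$ be the largest magnitude of its $m(k+1)$ entries. The normalized residuals of the vectors in $\mathcal W_\tau$ supported in $T$ are $B_Tv$, where
$$v=\frac{(1,-\theta_T)}{1+\|\theta\|_1}.$$
Let $V_T$ be the set of these vectors $v$.

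The last $k$ coordinates of $v$ lie in the unit $\ell_1$-ball, and the first equals one minus their norm. By the volumetric bound, for each integer $L\ge1$ there is a deterministic $(D/L)$-net $V_{T,L}\subseteq V_T$ in the $\ell_1$-norm with
$$|V_{T,L}|\le(1+4L/D)^k\le L^k(1+4/D)^k.$$

Suppose that $2\Delta_\tau<D$. Then $\|B_Tv\|_\infty<D$ for some $T$ and $v\in V_T$. With $L=\lceil M_T\rceil$, some $v'\in V_{T,L}$ satisfies
$$\|B_Tv'\|_\infty\le2D,\qquad M_T>L-1.$$
For fixed $T,L,v'$, we apply (F3) to each entry of $B_T$ and then use (11). The last event has probability at most
$$p(2D/\mu)^m\cdot2m(k+1)e^{-(L-1)^2/(2\sigma^2)}.$$
Summing over $v'$, $L$ and $T$, we obtain
$$\mathbb P(2\Delta_\tau<D)\le K_1\,m\,n^k\,(1+4/D)^k\,p(2D/\mu)^m.\tag{12}$$

*Step 3: proof of (a).* Take $D=\alpha n^{-k/(m-k)}$ with $\alpha\le1$. By (10), the right side of (12) is at most
$$K_2^m\alpha^{m-k}\le(K_2^{k+1}\alpha)^{m-k}.$$
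This is at most $\delta/2$ for $\alpha=\delta/(2K_2^{k+1})$.

If $\lambda$ exceeds a large constant $\lambda_0$, take instead $D=\frac\mu4\sqrt{\log\lambda}\ge1$. Then $1-p(2D/\mu)\ge\lambda^{-1/2}$, so the right side of (12) is at most
$$K_15^k\lambda\,n^{k+1-\sqrt\lambda}\le K_15^k\lambda\,2^{k+1-\sqrt\lambda}\le\delta/2.$$
We use the first choice for $\lambda\le\lambda_0$ and the second otherwise. This gives $\Delta_\tau\ge2\kappa_1\Lambda$ with probability at least $1-\delta/2$.

Also, $M\le\sigma\sqrt{2\log(4mn/\delta)}$ with probability at least $1-\delta/2$, and always $\Lambda\le\sqrt{2\log(mn)}$. For $\Delta\le\kappa_1\Lambda$, the number $\rho$ in (6) is therefore at least a constant times $\Lambda/\sqrt{\log(mn)}$. For small $\kappa_3$, (8) implies (6), and Proposition 1 proves (a).

*Step 4: reduction of (b) to independent columns.* Let $n_0$ be a large constant, chosen last. If $n\le n_0$ or $m\ge(\log n)^2$, then (10) shows that $\Lambda$ is at least a constant times $\sqrt{\log(2m)}$. In this case $\beta=0$ satisfies (9), because $\|y\|_\infty\le\sigma\sqrt{2\log(2m/\delta)}$ with probability at least $1-\delta$.

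Assume now that $n>n_0$ and $m<(\log n)^2$. Consider the input columns outside $S$ whose lags are multiples of $m$. All their entries are independent $\mathcal N(0,1)$ variables. We form $J=\lceil16m/\delta^2\rceil$ disjoint batches of $kN$ such columns, with
$$N\ge\frac{n}{K_3m^2}.$$

One batch is almost independent of $y$. To see this, whiten $y$, whose covariance is non-singular by Step 1 with $\theta=0$. Let $W_j$ be the cross-covariance between the entries of batch $j$ and the whitened vector. Bessel's inequality gives $\sum_j\|W_j\|_F^2\le m$. Hence $\|W_j\|_F^2\le\delta^2/16$ for some deterministic $j$.

The relative entropy between the joint law of this batch and $y$, and the product of their laws, is
$$-\tfrac12\log\det(I-W_j^TW_j)\le\|W_j\|_F^2\le\delta^2/16.$$
By Pinsker's inequality, we may treat the batch as independent of $y$, at a cost of $\delta/4$ in probability. By changing the signs of its columns, we may also assume that $\Theta$ allows coefficients in $[0,\tau]$ on them.

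We distinguish two cases, according to a small constant $\lambda_1$ fixed in the next step.

*Step 5: short windows, $\lambda\le\lambda_1$.* Since $\mu^2\le\mathbb Ey_t^2\le\sigma^2$, there is a constant $R$ such that, with probability at least $1-\delta/4$,
$$\|y\|_2^2\le Rm,\qquad R^{-1}\le\|(y_1,\dots,y_k)\|_2\le R.$$
We condition on such a $y$ and split the batch into $k$ groups of $N$ columns. For each of the $N^k$ choices $T$ of one column per group, let $\beta_T$ solve the first $k$ equations of $A_T\beta_T=y$. For $D\le1$, define
$$E_T=\{\beta_T\in(\tau/4,\tau/2)^k,\ \|y-A_T\beta_T\|_\infty\le D\},\qquad\pi_D=\mathbb P(E_T).$$

The probability that $\beta_T\in(\tau/4,\tau/2)^k$ is a positive, lower semicontinuous function of $(y_1,\dots,y_k)\ne0$. It is thus bounded below on the compact range above. Given the first $k$ rows, the last $m-k$ entries of $A_T\beta_T$ are independent $\mathcal N(0,\|\beta_T\|_2^2)$ variables. When $\beta_T\in(\tau/4,\tau/2)^k$, entry $t$ is within $D$ of $y_t$ with probability at least
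$$\frac{2D}{\tau\sqrt{2\pi k}}\exp\Big(-\frac{8(|y_t|+1)^2}{\tau^2}\Big).$$
As $\sum_t(|y_t|+1)^2\le2(R+1)m$, we obtain $\pi_D\ge K_4^{-m}D^{m-k}$, where we take $K_4\ge4/\tau$.

If $T'\ne T$, choose a column in $T'\setminus T$, and condition on everything except its last $m-k$ entries. This fixes $E_T$ and $\beta_{T'}$. The event $E_{T'}$ requires the coefficient of that column to exceed $\tau/4$, so
$$\mathbb P(E_{T'}\mid E_T)\le(4D/\tau)^{m-k}\le K_4^{2m}\pi_D.$$
Disjoint choices give independent events, and at most $kN^{k-1}$ choices meet a given one. Chebyshev's inequality for the number of events that occur gives
$$\mathbb P(\text{no }E_T\text{ occurs})\le\frac1{N^k\pi_D}+\frac{kK_4^{2m}}N.\tag{13}$$

Take $D=\alpha' n^{-k/(m-k)}$. Provided that $D\le1$,
$$N^k\pi_D\ge(K_3m^2)^{-k}K_4^{-m}(\alpha')^{m-k}\ge(\alpha'/K_5)^{m-k}.$$
We set $\alpha'=4K_5/\delta$. Then we choose $\lambda_1$ so small that $D\le\alpha'e^{-k/\lambda_1}\le1$ and $K_4^{2m}\le\sqrt n$. For large $n_0$, both terms of (13) are at most $\delta/4$. This proves (9) in this case.

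*Step 6: longer windows, $\lambda>\lambda_1$.* Here one column, with coefficient $\tau/2$, is enough. Let
$$f_D(x)=-\log\mathbb P(|x-\tau Z/2|\le D).$$
Given $y$, each column of the batch fits $y$ within $D$ with probability $\exp(-\sum_tf_D(y_t))$, independently of the others.

For $D\ge\max\{1,2\tau\}$, we have $f_D(x)\le4e^{-D^2/(2\tau^2)}$ when $|x|\le D/2$. We also have $f_D(x)\le f_1(x)\le K_6(1+x^2)$ for all $x$. Since $y_t$ is Gaussian with variance at most $\sigma^2$, it follows that
$$\mathbb Ef_D(y_t)\le K_7e^{-D^2/K_7}.$$
Take $D=K_8\sqrt{\log(2+\lambda)}$ with $K_8$ large. By Markov's inequality, $\sum_tf_D(y_t)\le\frac12\log n$ with probability at least $1-\delta/4$. On this event, all columns fail with probability at most $e^{-N/\sqrt n}\le\delta/4$. By (10), $D$ is at most a constant times $\Lambda$, which proves (9).

*Step 7: consequences of (9).* The bound on $\Delta_0$ follows from (4). If $\Delta\ge\kappa_2\Lambda$, then $\beta$ is feasible for the admissible data $(y,A)$. Moreover, $F(\beta)\le k\log(1+\tau/(2\epsilon))$, whereas every vector that selects $S$ costs more than $k\log(1+\tau/\epsilon)$. Hence no solution selects $S$. ∎

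***Remark 2.*** The perturbation in Proposition 1(c) need not respect the repeated entries of $A$. The ambiguity in (9) does arise from errors on the signals, because the $m$ outputs are within $\kappa_2\Lambda$ of the response of the FIR system $\beta$ to the same input. Thus, for $\Delta\ge\kappa_2\Lambda$, the $m$ equations of the window and the noise bounds cannot certify the support, even if the structure of $A$ is exploited.

**Corollary 1.** *In the setting of Proposition 2, let $n_b\ge n/2$. There is $K\ge e$, with the same dependence as the $\kappa_i$, such that for $0<\Delta<1/K$ each of the following holds with probability at least $1-\delta$.*

- *If $m\ge k+\dfrac{k\log n}{\log(1/\Delta)-\log K}$, then $\mathcal P_{\log}$ is VSC for $\epsilon$ as in (8).*
- *If $k<m\le k+\dfrac{k\log n}{\log(1/\Delta)+\log K}$, then $\mathcal P_{\log}$ is not VSC for any $\epsilon$.*

**Proof.** In the first case, $\Lambda\ge K\Delta\sqrt{\log2}$. In the second, (10) gives $\lambda\le k(k+1)$, so $\Lambda\le(\Delta/K)\sqrt{\log(2+k(k+1))}$. For large $K$, Proposition 2 applies. ∎

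### 3.3 Systems with positive margin

It remains to bound $\gamma$ independently of the model orders. We identify parameter vectors of different orders by padding with zeros, and consider the condition

$\mathcal U$: the only vector $\theta$, of any orders, with $\|\theta\|_0\le k$ and $H_\theta=0$ is $z$.

In other words, $z$ is the unique sparsest model of its transfer function.

**Proposition 3.**

*(a) If $n_a=0$, then $\gamma\ge(c-\tau)/(1+2kd)$, wherever the lags in $S$ lie.*

*(b) If $\mathcal U$ holds, then $\gamma\ge\gamma_0(z,\tau)>0$ for all $n_a,n_b$ and $\Theta$.*

*(c) For any support containing an input lag, $\mathcal U$ holds for Lebesgue almost all values of the non-zero parameters.*

**Proof.** (a) For $\theta\in\mathcal W_\tau$, let $x=\|H_\theta\|_\infty=\|\theta-z\|_\infty$. Then $x\ge c-\tau$ and $\|\theta\|_1\le k(d+x)$. The claim follows because $x/(1+kd+kx)$ is increasing.

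(b) Suppose the contrary. Then there are vectors $\theta^j\in\mathcal W_\tau$, of varying orders, with $\|H_{\theta^j}\|_\infty/(1+\|\theta^j\|_1)\to0$. We pass to subsequences as needed.

If $\|\theta^j\|_1$ is bounded, let $\theta$ be a coefficientwise limit. It has at most $k$ non-zero entries, and $|\theta_i|\le\tau$ for some $i\in S$. Moreover, $H_\theta=0$. This contradicts $\mathcal U$.

If $\|\theta^j\|_1\to\infty$, let $l_j$ be the lag of an entry of largest magnitude. Divide $P_{\theta^j}$ and $Q_{\theta^j}$ by $\|\theta^j\|_\infty x^{l_j}$, and take coefficientwise limits. Since $\|\theta^j\|_\infty\ge\|\theta^j\|_1/k$, the term coming from the constant 1 vanishes. We obtain Laurent polynomials $(P,Q)\ne(0,0)$, with at most $k$ terms in total, such that $PQ_z=QP_z$.

Necessarily $P\ne0$. After dividing both by the lowest-order term of $P$, the first is a polynomial with $P(0)=1$. The identity then shows that $Q$ contains only positive powers. So $(P,Q)$ is a model of the same transfer function with at most $k-1$ parameters, which again contradicts $\mathcal U$.

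(c) Call $\theta$ *generic* if $Q_\theta\ne0$ and its non-zero entries are algebraically independent over $\mathbb Q$. Almost every $z$ with the given support is generic.

For generic $\theta$, the polynomials $P_\theta$ and $Q_\theta$ are coprime. Indeed, a common root $\zeta$ would be non-zero and algebraic over the field generated by the output coefficients. Then $Q_\theta(\zeta)=0$ would be a non-trivial linear relation among the input coefficients over the algebraic closure of that field, which is impossible.

Let $z$ be generic, $\|\theta\|_0\le k$ and $H_\theta=0$. Then $Q_z/P_z$ is the reduced form of $Q_\theta/P_\theta$, normalized by $P_z(0)=1$. By Euclid's algorithm, the entries of $z$ belong to the field $\mathbb Q(\theta)$. This field therefore has transcendence degree at least $k$, so $\theta$ is generic too. Both fractions are then reduced, and $\theta=z$. ∎

***Remark 3.*** Suppose that $n_a\ge1$ and that both orders exceed the corresponding true lags. Equation (1) at time $t-1$ then gives a null vector of $A$ with $k+1$ non-zero entries. Consequently, $A$ fails the restricted isometry property of order $2k$ for every $m$. Propositions 2 and 3 still apply to almost every such stable system.

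## 4. ALGORITHMS AND EXAMPLES

### 4.1 Computation

Like the benchmark, our results concern global solutions of $\mathcal P_{\log}$. We do not claim that the $\ell_1$ reweighting used in Fosson et al. (2021) reaches them.

If $k$ and the signs are known, the level $\Delta_0$ is also attained by solving $\binom nk$ linear feasibility problems. Indeed, for $\Delta<\Delta_0$, the only set of $k$ indices that supports a feasible vector is $S$.

### 4.2 Comparison with the $\ell_1$ approach

**Example 1 (any window length).** Let $y_t=ay_{t-1}+bu_{t-1}$ with $a,b>0$ and $a+b<1$. Take $n_a,n_b\ge2$ and $\Theta=\mathbb R^n_+$.

Any other model of this transfer function is obtained by multiplying $1-ax$ and $bx$ by a non-constant polynomial with constant term 1. It has at least two input coefficients and one output coefficient. Thus $\mathcal U$ holds, and Proposition 2(a) applies for every $m\ge3$.

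In contrast, $\mathcal P_1$ fails for every $m$, already at $\Delta=0$. The model
$$y_t=a^2y_{t-2}+bu_{t-1}+ab\,u_{t-2}$$
is feasible and has $\ell_1$-norm $b+a(a+b)<\|z\|_1$. So any solution $\theta$ has $\|\theta\|_1<\|z\|_1$. If $\theta$ were positive on $S$, then $\theta+h(\theta-z)$ would be feasible and cheaper for small $h>0$. Every solution therefore misses a true parameter.

**Example 2 (fixed window length).** In the setting of Proposition 2(b), let $\Theta=\mathbb R^n$, fix $m>k$, and let $n$ grow, so that $\Lambda\to0$. The input columns with lags $m,2m,\dots,m^2$ form a standard Gaussian $m\times m$ matrix. Hence, with probability at least $1-2\delta$, there is $v$ with
$$A(\beta+v)=y,\qquad\|v\|_1\le K'\Lambda,$$
where $K'$ does not depend on $n$.

For large $n$, $\|\beta+v\|_1<k\tau$, so $\mathcal P_1$ is not VSC at any noise level. Furthermore, $F(\beta+v)\le F(\beta)+K'\Lambda/\epsilon$, while selecting $S$ costs more than $F(\beta)+\tau/(2(\epsilon+\tau))$. Consistency of $\mathcal P_{\log}$ thus forces $\epsilon=O(n^{-k/(m-k)})$. A polynomially small $\epsilon$, as in (8), is unavoidable in this regime.

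## 5. CONCLUSION

With suitable tuning, the log approach selects the correct variables at every noise level below the point where bounded perturbations make sparse models indistinguishable. For a stable system with positive margin, white Gaussian input and $n_b\ge n/2$, this point is of order (7) for all $m>k$. The bounds are sharp in $m$, $n$ and $\Delta$ for a given sparsity. The dependence of the constants on $k$, and the exponent in the choice of $\epsilon$, have not been optimized.
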